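\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}

\title{A Sharp Threshold for Beating Random Quartet Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Minimum Quartet Tree Cost problem, every tree on $n$ objects receives a score between $0$ and $1$. Cilibrasi and Vit\'anyi showed that the best score $S^*$ has no polynomial time approximation scheme unless P=NP. It is now known that one cannot even exceed the score $S_0$ of a random tree by a constant. We determine by how much it can be exceeded. Under the promise $S^*\ge\kappa S_0$, the best gain that can be guaranteed in randomized polynomial time is $n^{-2+o(1)}$ if $1<\kappa<2$, and $n^{-1+o(1)}$ if $2<\kappa<3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, the optimal gain can be approximated within a factor $O(n^2)$, and it is NP-hard to find a tree that approximates it within $n^{2-\epsilon}$. Moreover, if some tree embeds a $1-\epsilon$ fraction of a given set of quartet topologies, it is NP-hard to find one that embeds a $1/3+n^{-1+\epsilon}$ fraction.

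{\em Index Terms}---hierarchical clustering, quartet tree, hardness of approximation, advantage over random, Monte Carlo method.
\end{abstract}

\section{Introduction}
A hierarchical clustering summarizes many local comparisons between objects in a single tree. The comparisons usually conflict, so one scores each tree by how well it respects them and searches for a tree with a high score. A tree drawn at random, without a look at the data, already collects a good part of that score. The merit of a search method lies in what it gains beyond this baseline.

\subsection{Hierarchical Clustering and the Quartet Method}
In the quartet method the comparisons concern four objects at a time. There are three ways to split four objects into two pairs, and a tree selects one of them. In the Minimum Quartet Tree Cost (MQTC) problem of Cilibrasi and Vit\'anyi \cite{CV}, each split has a cost and a tree pays for the splits it selects. The total is rescaled to a score $S(T)\in[0,1]$, to be maximized. We write $S^*$ for the maximum and $S_0$ for the average over all trees. One always has $S_0\ge1/3$, and hence $S^*\le 3S_0$.

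\subsection{Related Work}
Steel \cite{St} proved that it is NP-complete to decide whether a set of quartet topologies fits in one tree. If a topology is prescribed for every quartet, maximizing the number that fit is NP-hard \cite{Be} but has a polynomial time approximation scheme (PTAS) \cite{JKL}. Cilibrasi and Vit\'anyi \cite{CV} showed that MQTC is NP-hard and that it has no PTAS unless P=NP.

The strongest earlier hardness result we know is that of Chatziafratis and Makarychev \cite{CM}, who built on work on ordering problems \cite{GHMRC}. Assuming the Unique Games Conjecture, they showed that for every constant $\epsilon>0$ it is NP-hard to tell whether a $1-\epsilon$ fraction or at most a $1/3+\epsilon$ fraction of given triplets or quartets fit in a tree. The conjecture has since been proved \cite{UG}. This excludes a constant gain, but it leaves room for a gain of $1/\log\log n$, say.

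The gain over a random solution was introduced as a measure of approximation by H{\aa}stad and Venkatesh \cite{HV}; see also \cite{CMM,KN}. Arvanitakis et al.\ \cite{ACLM} use distributions with independent triples to refute random quartet instances. Our threshold comes from the larger class of distributions with exchangeable triples.

\subsection{Present Work}
We find the order of the attainable gain, and show that it jumps when the optimum passes twice the random score.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Promise $S^*\ge\kappa S_0$ & Attainable (Theorem~\ref{theo.alg}) & NP-hard (Theorem~\ref{theo.hard})\\
\hline
$1<\kappa<2$ & $S_0+\Omega(n^{-2})$ & $S_0+n^{-2+\epsilon}$\\
$2<\kappa<3$ & $S_0+\Omega(1/(n\log^4 n))$ & $S_0+n^{-1+\epsilon}$\\
\hline
\end{tabular}
\end{center}
The hardness in the second row holds for costs in $\{0,1\}$ and $S_0=1/3$. It thus replaces the constant $\epsilon$ in the bound $1/3+\epsilon$ by $n^{-1+\epsilon}$, and this exponent is optimal. Our reductions are Turing reductions and concern the task of finding a tree. We do not claim hardness of the corresponding gap decision problems. The hardness results rest on \cite{UG}; the algorithms do not.

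The plan is to replace every object of a hard instance by a large cloud of copies, and to add a light penalty for treating different clouds differently. On negative instances, a suitable penalty outweighs the gain of every tree, however small that gain is. What remains is an error due to the finite size of the clouds. We cannot compute this penalty directly, so we learn it from the answers of the supposed algorithm. A quadratic penalty leaves an error of about $1/n$. A quartic penalty leaves about $1/n^2$, but it works only when triples of objects carry no information. Such instances have $S^*\le2S_0$.

\subsection{Origin of the Techniques}
Quartet costs are summed node by node already in \cite{CV}. Random planar drawings are used to pass from trees to orders by Pachter \cite{Pa}, who also explains the connection with rank statistics of the kind in Lemma~\ref{lem.circle}. Making the optimum of a negative instance exactly zero is a familiar device in continuous optimization \cite{MK}. Cancellation between consecutive scales is a feature of the gap instances of \cite{CMM,GHMRC,CM}. Long codes, influences and the replacement of one coordinate at a time follow \cite{KKMO,Mo}. The $\Omega(n^{-2})$ gain is an application of the standard moment method \cite{HV,GKMY}. The main new steps are Lemmas~\ref{lem.scale} and~\ref{lem.det}, which bound the gain by a small multiple of the penalty.

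\section{The Quartet Method}
Let $N$ be a set of $n\ge4$ objects. Unless we say that it is rooted, a {\em tree} is unrooted, has leaf set $N$, and has internal nodes of degree three. A {\em quartet} is a four-element subset $\{a,b,c,d\}$ of $N$, and its {\em topologies} are $ab|cd$, $ac|bd$ and $ad|bc$.

\begin{definition}\rm
A tree $T$ {\em embeds} $ab|cd$ if its path between $a$ and $b$ is disjoint from its path between $c$ and $d$. The set of embedded topologies is $Q_T$. It contains one topology of each quartet.
\end{definition}

We need two formulas for this relation. At an internal node $v$, label the three branches by $(0,0)$, $(1,0)$, $(0,1)$, and let $z_v(a)$ be the label of the branch containing leaf $a$. For any leaves, distinct or not, put
\[
o_v(a,b,c)=\det\bigl(z_v(b)-z_v(a),\,z_v(c)-z_v(a)\bigr),\qquad
J_T(a,b,c,d)=\sum_v o_v(a,b,c)\,o_v(a,b,d).
\]
For three distinct points of a circle, $o(a,b,c)=\pm1$ denotes their orientation.

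\begin{lemma}\label{lem.J}
(i) For distinct leaves, $J_T(a,b,c,d)$ is the indicator of $ab|cd\in Q_T$. If a leaf is repeated, then $J_T(a,b,c,d)$ is $0$ or $1$ and does not depend on $T$.

(ii) Draw $T$ in the plane with an independent, uniformly random cyclic order of the branches at each node. In the resulting circular order of the leaves, $J_T(a,b,c,d)=\E[o(c,d,a)\,o(c,d,b)]$ for distinct $a,b,c,d$.
\end{lemma}
\begin{IEEEproof}
The number $o_v(a,b,c)$ is $\pm1$ if the three leaves lie in different branches, that is, if they are distinct with median $v$. Otherwise it is $0$. For distinct leaves, the medians of $a,b,c$ and of $a,b,d$ coincide exactly when $ab|cd\in Q_T$, and then $c,d$ lie in the same branch. With a repetition, $J_T=1$ if $c=d$ and $a,b,c$ are distinct, and $J_T=0$ otherwise. This proves (i). The orientation of three leaves is decided by the cyclic order at their median. So the two signs in (ii) are equal if $ab|cd\in Q_T$, and are independent and uniform if not.
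\end{IEEEproof}

\section{Minimum Quartet Tree Cost}
An instance gives each topology $\tau$ a rational cost $C(\tau)$. Let $C_T=\sum_{\tau\in Q_T}C(\tau)$. Let $m$ and $M$ be the sums, over all quartets, of the smallest and of the largest of the three costs. We assume $M>m$.

\begin{definition}\rm
The {\em score} of $T$ is $S(T)=(M-C_T)/(M-m)$, as in \cite{CV}. Its maximum is $S^*$ and its average over all trees is $S_0$. The {\em gain} of $T$ is $S(T)-S_0$.
\end{definition}

\begin{definition}\rm
An {\em unweighted instance} is given by a nonempty set $P$ of topologies, at most one per quartet. The members of $P$ cost $0$ and all other topologies cost $1$. Here $S(T)=|P\cap Q_T|/|P|$ and $S_0=1/3$.
\end{definition}

\subsection{Computational Hardness}
A {\em template} on a finite set $X$ is a function $W:X^4\to\mathbb{Q}$, with norm $\|W\|=\sum|W|$. For an integer $B$ take $N=X\times\Z_B$, and call $\{p\}\times\Z_B$ the {\em cloud} of $p$. Give every ordered quadruple of objects from the clouds $p_1,\dots,p_4$ the weight $W(p_1,\dots,p_4)/B^4$. Let $J_T(W)$ be the weighted sum of $J_T$ over all quadruples, and let $g_T(W)$ be $J_T(W)$ minus its average over all trees.

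By Lemma~\ref{lem.J}, quadruples with a repeated object contribute nothing to $g_T$. The function $g_T$ is linear, and $|g_T(W)|\le\|W\|$. It vanishes if $W$ is {\em exchangeable}, that is, invariant under all permutations of the four arguments. In the instance $I(W)$, the weight of a topology is the total weight of the eight quadruples that represent it, and its cost is minus its weight. The gain of $T$ in $I(W)$ is then $g_T(W)/(M-m)$.

Put $s_1=1$ and $s_2=2/3$. The following lemma is proved in Section~\ref{sect.one} for $k=1$ and in Section~\ref{sect.two} for $k=2$.

\begin{lemma}\label{lem.main}
Fix $k\in\{1,2\}$ and a rational $\beta\in(0,1/4)$. From a 3SAT formula $\varphi$ one can compute in polynomial time a set $X$, a probability distribution $D$ on $X^4$, and templates $R_1,\dots,R_t$ of norm at most $16$, with the following properties.

(a) If $\varphi$ is satisfiable, then some tree with leaf set $X$ embeds $p_1p_2|p_3p_4$ with probability at least $s_k-\beta$ for $(p_1,\dots,p_4)\sim D$. A quadruple with a repetition counts as not embedded.

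(b) If $\varphi$ is unsatisfiable, then for every $B\ge4$ and every random tree $T$ on $X\times\Z_B$ there is a $j$ with $\E\,g_T(D+\beta R_j)\le C_0B^{-k}$. Here $C_0$ is an absolute constant.
\end{lemma}

\begin{theorem}\label{theo.hard}
Let $0<\epsilon<1/2$. If a polynomial time algorithm performs either of the following tasks for all large $n$, then P=NP.

(i) Given an unweighted instance with $S^*\ge1-\epsilon$, find a tree with $S(T)\ge1/3+n^{-1+\epsilon}$.

(ii) Given an instance with $S^*\ge(2-\epsilon)S_0$, find a tree with $S(T)\ge S_0+n^{-2+\epsilon}$.

If the algorithm is randomized, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem.main} with $k=1$ for (i) and $k=2$ for (ii), and with $\beta$ small in terms of $\epsilon$. Let $B$ be the least prime above $(|X|+|\varphi|)^{10/\epsilon}$, let $n=|X|B$, and put $\theta=n^{-k+\epsilon}/8$. For long formulas, $\theta/2>C_0B^{-k}$. For a probability vector $\lambda$, let $W_\lambda=D+\beta\sum_j\lambda_jR_j$.

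Suppose that $\varphi$ is satisfiable. We claim that for every $\lambda$ the algorithm yields a tree with $g_T(W_\lambda)\ge\theta$. In the tree of (a), replace each leaf by a subtree on its cloud. The resulting tree $T^*$ has
\[
g_{T^*}(W_\lambda)\ge s_k-1/3-17\beta\ge1/4 .
\]
In each quartet of $I(W_\lambda)$ subtract the smallest weight from all three. Call the new weights $w^+$ and their total $\omega$. Every shift that makes the weights nonnegative gives a total of at least $\omega$. One such shift adds the absolute contribution of $\beta\sum_j\lambda_jR_j$ to each topology to all three topologies of its quartet. Hence $\omega\le1+64\beta$. We have
\[
\sum_{\tau\in Q_T}w^+(\tau)=\omega/3+g_T(W_\lambda)=(M-m)S(T).
\]
Taking $T=T^*$ gives $\omega\ge1/4$, $M-m\ge1/4$, and $S^*/S_0\ge3s_k-O(\beta)$. So for (ii) the instance $I(W_\lambda)$ meets the promise, and the claim follows. For (i), Lemma~\ref{lem.unweighted} in the Appendix gives an unweighted instance in which every tree has score $1/3+g_T(W_\lambda)/\omega+o(n^{-1+\epsilon})$. Its optimum is at least $1-O(\beta)-o(1)$, and the claim follows again.

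We now decide $\varphi$ by the multiplicative weights method \cite{AHK}. In each round, run the algorithm for the current $\lambda$, within its time bound. Reject unless it returns a tree $T$ with $g_T(W_\lambda)\ge\theta$. Otherwise charge each index $j$ the loss $g_T(D+\beta R_j)\in[-2,2]$ and update $\lambda$. After $O(\theta^{-2}\log(2t))$ rounds, the method guarantees that the average loss of every fixed index is at least the average loss of the vectors $\lambda$ minus $\theta/2$. Accept if all these rounds are completed.

This takes polynomial time, and satisfiable formulas are accepted. If we accept, a uniformly random one of the returned trees has $\E\,g_T(D+\beta R_j)\ge\theta/2$ for every $j$. By (b), $\varphi$ is then satisfiable. A randomized algorithm is repeated in each round until its failure probability is negligible.
\end{IEEEproof}

\section{Nearly Perfect Instances}\label{sect.one}
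A rooted binary tree {\em satisfies} the triplet $ab|c$ if some node has $a$ and $b$, but not $c$, among its descendants. Theorem~1.3 of \cite{CM}, together with \cite{UG}, gives the following for every fixed $\delta>0$. A formula $\varphi$ can be mapped in polynomial time to a distribution of triplets on a set $Y$. If $\varphi$ is satisfiable, some rooted tree satisfies a $1-\delta$ fraction of the triplets. Otherwise no rooted tree satisfies more than a $1/3+\delta$ fraction.

\subsection{Clouds on a Circle}
A {\em profile} is a continuous, piecewise linear function $G$ of period $1$ with $G'\ge-1$. It describes the probability density $1+G'$ on the circle $\mathbb{R}/\Z$. We often use that $2+G'\ge\max(1,|G'|)$. Integrals without limits are over $[0,1]$. For a family $G=(G_a)_{a\in Y}$ of profiles put
\[
\psi_{abc}(G)=2G_aG_b-G_aG_c-G_bG_c+G_aG_bG_c',\qquad
\Psi(G)=\E_{ab|c}\int\psi_{abc}(G).
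\]

\begin{lemma}\label{lem.circle}
Let $G_a,G_b,G_c$ be profiles with mean zero. Draw independent points $a,b,c$ from their densities, and an independent uniform point $\rho$. Then
$\E[o(c,\rho,a)\,o(c,\rho,b)]=\frac13+4\int\psi_{abc}(G)$.
\end{lemma}
\begin{IEEEproof}
Given $c=s$ and $\rho=t\in(s,s+1)$, the mean of $o(c,\rho,a)$ is $1-2(t-s)-2(G_a(t)-G_a(s))$. Multiply by the same expression for $b$ and integrate over $t$. The result is
\[
\tfrac13-2F(s)+4G_a(s)G_b(s)+4\int G_aG_b,\qquad
F(s)=\int_s^{s+1}(1-2(t-s))(G_a+G_b)(t)\,dt .
\]
Here $\int F=0$ and $F'=-2(G_a+G_b)$, so $\int F\,(1+G_c')=2\int(G_a+G_b)G_c$. Integration over $s$ against $1+G_c'$ gives the formula.
\end{IEEEproof}

\begin{lemma}\label{lem.add}
If $\varphi$ is unsatisfiable, then $\Psi(H)\le4\delta$ for every family $H$ of profiles that vanish at $0$.
\end{lemma}
\begin{IEEEproof}
First let $G$ be a family with mean zero. Place the members of $Y$ and $\rho$ independently as above, and read $Y$ around the circle from $\rho$ in a random direction. Form the rooted tree that splits off the objects one by one in this order. Given the positions, it satisfies $ab|c$ with probability $(1+o(c,\rho,a)o(c,\rho,b))/4$. Its expected value is therefore $1/3+\Psi(G)$, so $\Psi(G)\le\delta$.

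Now let $G_a(t)=H_a(2t)/2$ on $[0,1/2]$, extended as an odd periodic function. These are profiles with mean zero, and $\Psi(G)=\Psi(H)/4$.
\end{IEEEproof}

\subsection{The Quadratic Penalty}
The next lemma makes this additive bound proportional to the size of the profiles. We cut the profiles into pieces, magnify each piece, and combine many magnified pieces into a single family.

\begin{lemma}\label{lem.scale}
Let $\varphi$ be unsatisfiable and $\delta$ sufficiently small. Let $G$ be a random family of profiles with finitely many possible values, and let
\[
V=\max_{a,c\in Y}\E\int G_a^2\,(2+G_c').
\]
Then $\E\,\Psi(G)\le O(V/\ln(1/\delta))$, with an absolute implied constant.
\end{lemma}
\begin{IEEEproof}
Assume $V>0$, and put $K=\delta^{-1/24}\ge4$.

{\em Step 1: Separating the amplitudes.} Draw $u$ uniformly from $[0,1)$, and let $\theta_j=K^{j+u}$ for $j\in\Z$. Let $L^j_a$ be $G_a$ clipped to $[-\theta_j,\theta_j]$, and let $G^j_a=L^{j+1}_a-L^j_a$. Almost everywhere, each of these functions has derivative $G_a'$ or $0$, so both are profiles. Further, $|G^j_a|\le K\theta_j$ and $\sum_j(G^j_a)^2\le G_a^2$. Both $G^j_a$ and its derivative vanish almost everywhere on $\{|G_a|\le\theta_j\}$.

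Expand $\int[\psi_{abc}(L^j+G^j)-\psi_{abc}(L^j)-\psi_{abc}(G^j)]$. Each of its boundedly many terms contains a factor from $L^j$ and a factor from $G^j$. In the term $\int G^j_aG^j_b(L^j_c)'$, integrate by parts. Every term now has an undifferentiated factor from $L^j$, which is at most $\theta_j$ in absolute value. Hence every term is bounded by
\[
\int\theta_j\,\one[\theta_j<|G_p|]\;|G_p|\,(2+G_q')
\]
for some $p,q\in\{a,b,c\}$. For the term $L^j_aL^j_b(G^j_c)'$ this holds with $p=q=c$, since $\theta_j^2\le\theta_j|G_c|$ where $(G^j_c)'\ne0$. For $x\ge0$ we have $\E_u\sum_j\theta_j\one[\theta_j<x]=x/\ln K$. Also $\Psi(L^j)\to0$ as $j\to-\infty$, and $L^j=G$ for large $j$. Summing over $j$ gives
\begin{equation}\label{eq.bands}
\E\,\Psi(G)\le\E\sum_j\Psi(G^j)+O(V/\ln K).
\end{equation}

{\em Step 2: Magnifying.} Put $\lambda_j=K^2\theta_j$ and draw $s$ uniformly from $[0,1)$. On the real interval $[s,s+\lambda_j]$, let $d(t)$ be the distance to the nearer end, and let $\tilde G_a(t)$ be $G^j_a(t)$ clipped to $[-d(t),d(t)]$. Then $\tilde G_a'\ge-1$, $|\tilde G_a'|\le2+G_a'$ and $|\tilde G_a|\le|G^j_a|$. The clipping has an effect only within distance $\lambda_j/K$ of the ends. The functions
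\[
H^j_a(x)=\tilde G_a(s+\lambda_jx)/\lambda_j,\qquad 0\le x\le1,
\]
extend to profiles that vanish at $0$, and $\int_s^{s+\lambda_j}\psi_{abc}(\tilde G)=\lambda_j^3\int\psi_{abc}(H^j)$. The integral of a periodic function over a randomly shifted interval has expectation equal to the length of the interval times the mean of the function. Therefore
\[
\Bigl|\int\psi_{abc}(G^j)-\lambda_j^2\,\E_s\int\psi_{abc}(H^j)\Bigr|
\le O(1/K)\sum_{p\in\{a,b,c\}}\int(G^j_p)^2(2+G_c').
\]
Define a measure on nonzero families by $\nu({\cal A})=\E\sum_j\lambda_j^2\one[H^j\in{\cal A}]$, where the expectation is over $G,u,s$. By \eqref{eq.bands},
\begin{equation}\label{eq.nu}
\E\,\Psi(G)\le\int\Psi\,d\nu+O(V/\ln K).
\end{equation}

We bound the measure of the families in which a given object is {\em active}, meaning that its profile is not zero. If $H^j_a\ne0$, then $|G_a|>\theta_j$ at some point of $[s,s+\lambda_j]$. Since $G_a'\ge-1$, we then have $|G_a|>\theta_j/2$ on an interval of length $\theta_j/2$ inside $[s-\lambda_j,s+2\lambda_j]$. By Markov's inequality,
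\[
\Pr_s[H^j_a\ne0]\le6K^2\int\one[|G_a|>\theta_j/2].
\]
As $\sum_j\theta_j^2\one[\theta_j<2x]\le8x^2$, it follows that $\nu\{H:H_a\ne0\}\le A$ for every $a$, where $A=48K^6V$.

{\em Step 3: Combining.} Sample a Poisson process of families with intensity $(\sqrt\delta/A)\nu$. If $a$ is active in exactly one sampled family, let $\hat H_a$ be its profile there. Otherwise let $\hat H_a=0$.

Fix a triplet $ab|c$. The number of sampled families in which $a$, $b$ or $c$ is active is Poisson with some mean $\xi\le3\sqrt\delta$. A profile that vanishes at $0$ satisfies $|H|\le1$ and $\int|H'|\le2$, so $|\int\psi_{abc}|\le6$ for all the families involved. The event that there are two or more such families thus contributes $O(\delta)$ to $\E\int\psi_{abc}(\hat H)$. The event that there is exactly one contributes $e^{-\xi}(\sqrt\delta/A)\int(\int\psi_{abc})\,d\nu$, and omitting the factor $e^{-\xi}$ changes this by $O(\delta)$. Average over the triplets and apply Lemma~\ref{lem.add}:
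\[
4\delta\ge\E\,\Psi(\hat H)\ge(\sqrt\delta/A)\int\Psi\,d\nu-O(\delta).
\]
So $\int\Psi\,d\nu\le O(\sqrt\delta A)=O(\delta^{1/4}V)$, and \eqref{eq.nu} finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem.main} for $k=1$]
Choose $\delta\le\beta$ so that the bound of Lemma~\ref{lem.scale} is at most $\beta V$. Let $X=Y\cup\{\rho\}$, and let $D$ be the law of $(a,b,c,\rho)$ for a random triplet $ab|c$. Attaching $\rho$ at the root of a rooted tree proves (a). For $a,c\in Y$, let $R_{a,c}$ have value $2$ at $(a,\rho,c,\rho)$, value $-1$ at $(a,a,c,\rho)$, and value $0$ elsewhere.

For (b), take the random circular order of Lemma~\ref{lem.J}(ii) and give the leaves consecutive arcs of the circle. The leaves in the cloud of $\rho$ share length $1-1/B$ equally, and the other leaves share the rest equally. Choosing a uniform leaf of the cloud of $a\in Y$, and a uniform point of its arc, defines a density $1+G_a'$ with $G_a$ a profile of mean zero. For the cloud of $\rho$, this law is within $1/B$ of uniform in total variation, and we put $G_\rho=0$. Four sampled leaves are distinct except with probability $6/B$. So Lemmas~\ref{lem.J} and~\ref{lem.circle} give
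\[
\E\,g_T(D)=4\,\E\,\Psi(G)+O(1/B),\qquad
\E\,g_T(R_{a,c})=-4\,\E\int G_a^2(2+G_c')+O(1/B).
\]
For the pair $a,c$ that attains $V$, we obtain $\E\,g_T(D+\beta R_{a,c})\le O(1/B)$.
\end{IEEEproof}

\section{Balanced Instances}\label{sect.two}
\begin{definition}\rm
A template is {\em balanced} if its sum over any one argument is zero, whatever the values of the other three.
\end{definition}

\subsection{The Quartic Penalty}
Fix an element $\rho\in X$. For a node $v$ of a tree on $X\times\Z_B$, let $\bar z_v(p)$ be the average of $z_v$ over the cloud of $p$ minus its average over the cloud of $\rho$. Write $[pq]_v=\det(\bar z_v(p),\bar z_v(q))$.

\begin{lemma}\label{lem.bal}
If $W$ is balanced, then
\[
g_T(W)=-\sum_v\sum_{a,b,c,d\in X}W(a,b,c,d)\bigl([ac]_v[bd]_v+[ad]_v[bc]_v\bigr)+O(\|W\|/B^2).
\]
\end{lemma}
\begin{IEEEproof}
The weights on $N^4$ annihilate every function of at most three of the four objects. Translate $z_v$ so that its average over the cloud of $\rho$ is zero, which does not change $o_v$. For the moment let brackets denote determinants of the translated vectors of leaves. Then
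\[
o_v(a,b,c)\,o_v(a,b,d)=([ab]+[bc]+[ca])([ab]+[bd]+[da]).
\]
Only the terms $[bc][da]+[ca][bd]$ involve all four objects. They are linear in each of the four vectors, so the vectors may be replaced by their cloud averages. This shows that the displayed sum, with its sign, equals $J_T(W)$.

The average of $J_T(a,b,c,d)$ over all trees depends only on which arguments are equal. It is therefore a fixed linear combination, over the partitions of the four positions, of the indicators that the quadruple is constant on each block. An indicator whose partition has a singleton block is annihilated. Every other indicator has probability at most $B^{-2}$ in any four clouds.
\end{IEEEproof}

Let $e_p$ be the indicator of $p$, and put
\[
R_{p,q}=(e_p-e_\rho)\otimes(e_p-e_\rho)\otimes(e_q-e_\rho)\otimes(e_q-e_\rho).
\]
This template is balanced and has norm at most $16$. By Lemma~\ref{lem.bal},
\begin{equation}\label{eq.pen}
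g_T(R_{p,q})=-2\sum_v[pq]_v^2+O(B^{-2}).
\end{equation}

\subsection{The Construction}
\begin{lemma}\label{lem.gadget}
For every $\beta>0$ there are a tree with some leaf set $\Omega$ and strictly positive rational distributions $\mu_0,\bar\mu_0$ on $\Omega^4$ with the following properties. The distribution $\bar\mu_0$ is exchangeable, $\mu_0-\bar\mu_0$ is balanced, and the tree embeds $ab|cd$ with probability at least $2/3-\beta/2$ for $(a,b,c,d)\sim\mu_0$.
\end{lemma}
\begin{IEEEproof}
Take the complete binary tree on $\Omega=\{0,1\}^{L+2}$, with its root suppressed. Say that two strings {\em meet at} the length of their longest common prefix. Draw $i$ uniformly from $\{0,\dots,L-1\}$. Then draw a uniform quadruple of one of two kinds.
\begin{itemize}
\item With probability $2/3$: $a,b$ meet at $i+2$, $c$ meets both at $i+1$, and $d$ meets all three at $i$. Here $ab|cd$ is embedded.
\item With probability $1/3$: $a,c$ meet at $i+2$, so do $b,d$, and the other pairs meet at $i$.
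\end{itemize}
Apply a uniformly random one of the eight symmetries of $ab|cd$, and call the resulting law $\mu_1$.

A triple has {\em type} $(i,j)$, with $i<j$, if two of its strings meet at $j$ and the third, the {\em outlier}, meets them at $i$. Delete a random member of the quadruple. Call the string that was paired with it in $ab|cd$ its {\em partner}. For given $i$ the outcomes are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Deleted string & Type & Is the partner the outlier? & Probability\\
\hline
first kind, $d$ & $(i+1,i+2)$ & yes & $1/6$\\
first kind, $c$ & $(i,i+2)$ & yes & $1/6$\\
first kind, $a$ or $b$ & $(i,i+1)$ & no & $1/3$\\
second kind, any & $(i,i+2)$ & no & $1/3$\\
\hline
\end{tabular}
\end{center}
Average over $i$. Conditional on any occurring type other than $(0,1)$ and $(L,L+1)$, the partner is the outlier with probability $1/3$, and the other two positions are symmetric. Given the type and the position of the outlier, the triple is uniform, by invariance under the automorphisms of the rooted tree. So all three-coordinate marginals of $\mu_1$ are within $O(1/L)$ of one exchangeable measure. If $\sym$ denotes averaging over the $24$ permutations, then every proper marginal of $\sigma=\mu_1-\sym\mu_1$ has norm $O(1/L)$.

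Let $P_r$ act on measures by replacing coordinate $r$ with a uniform one. Then $\sigma_0=\prod_{r=1}^4(I-P_r)\sigma$ is balanced, and $\|\sigma_0-\sigma\|=O(1/L)$. Let $\zeta$ be the sum of $\sym\mu_1$, of $24\sym|\sigma_0-\sigma|$, and of the uniform measure of mass $1/L$. It is exchangeable, and $\zeta+\sigma_0>\mu_1$ everywhere. The measures $\zeta+\sigma_0$ and $\zeta$ have the same mass $1+O(1/L)$. For large $L$, their normalizations serve as $\mu_0$ and $\bar\mu_0$.
\end{IEEEproof}

All one-coordinate marginals of $\mu_0$ and $\bar\mu_0$ are equal, and we give $\Omega$ this distribution. Put $\eta=\beta/16$. Obtain $\mu$ from $\mu_0$, and $\bar\mu$ from $\bar\mu_0$, by resampling each of the four entries independently with probability $\eta$.

The Unique Games Theorem \cite{UG} states the following. For every $\delta\in(0,1/2)$ there is a finite alphabet $\Sigma$ and a polynomial time map from formulas $\varphi$ to bipartite graphs with a bijection of $\Sigma$ on each edge. A labeling of the vertices {\em satisfies} an edge if its bijection maps the left label to the right label. If $\varphi$ is satisfiable, some labeling satisfies a $1-\delta$ fraction of the edges. Otherwise no labeling satisfies more than a $\delta$ fraction.

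Let $U$ be the vertex set. For a constant $h$ put $\Lambda=\Sigma^h$ and $X=U^h\times\Omega^\Lambda$. The distribution $D$ is sampled in three steps.
\begin{enumerate}
\item Draw $h$ independent edges. For $r=1,\dots,4$, form $u_r\in U^h$ by choosing an independent uniform endpoint of each edge.
\item Let $\pi_r$ be the bijection of $\Lambda$ that translates labels of the left endpoints to labels of $u_r$. In each position it is the identity or the bijection of the edge.
\item Draw $(x^1_i,\dots,x^4_i)\sim\mu$ independently for $i\in\Lambda$. Output $p_r=(u_r,\,x^r\circ\pi_r^{-1})$ for $r=1,\dots,4$.
\end{enumerate}
Define $\bar D$ in the same way with $\bar\mu$. Then $\bar D$ is exchangeable and $D-\bar D$ is balanced.

\subsection{Bounding the Gain}
\begin{lemma}\label{lem.rect}
Let $\gamma>0$. The following holds when $h$ is large enough and $\delta$ is small enough, in terms of $\gamma$ and $\beta$ only, and $\varphi$ is unsatisfiable. Let $\nu$ be a measure on quadruples $A=(A_1,\dots,A_4)$ of nonempty subsets of $X$ such that, for all $p,q\in X$,
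\[
\nu\{p\in A_1,\ q\in A_3\}\le1,\qquad\nu\{p\in A_2,\ q\in A_4\}\le1 .
\]
Then $\int|(D-\bar D)(A_1\times A_2\times A_3\times A_4)|\,d\nu\le\gamma$. The same is true with the indices $3$ and $4$ interchanged.
\end{lemma}
\begin{IEEEproof}
We use two-function hypercontractivity (\cite{AG}; see also \cite[Ch.~10]{OD}). For a strictly positive joint distribution of two finite random variables $\xi,\xi'$ there is an $s\in(1,2)$ with
\begin{equation}\label{eq.hyper}
\E|f(\xi)f'(\xi')|\le\|f\|_s\|f'\|_s
\end{equation}
for all $f,f'$. The inequality passes to products of distributions that satisfy it. Choose one $s$ for $\mu_0,\bar\mu_0,\mu,\bar\mu$ and for all splittings of the four entries into two pairs. The two assertions then have the same proof, and we give it for the first.

Fix the outcome of steps 1 and 2. Let $\Delta(A)$ be the absolute difference between the conditional probabilities of $A_1\times\dots\times A_4$ under $D$ and $\bar D$. Let $\alpha(A)$ be the conditional probability that $p_1\in A_1$ and $p_3\in A_3$, and define $\alpha'(A)$ likewise for the indices $2,4$. These are the same under $D$ and $\bar D$, and each has $\nu$-integral at most $1$. For a small $\tau>0$, the sets ${\cal A}=\{\alpha\ge\tau\}$ and ${\cal A}'=\{\alpha'\ge\tau\}$ thus have measure at most $1/\tau$.

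{\em Case 1: $A\notin{\cal A}\cap{\cal A}'$.} By \eqref{eq.hyper}, $\Delta\le(\alpha\alpha')^{1/s}\le\tau^{1/s-1/2}(\alpha+\alpha')/2$. These quadruples contribute at most $\tau^{1/s-1/2}$.

For the other cases, let $f_r(x^r)$ be the probability that $p_r\in A_r$ after each entry of $x^r$ is resampled with probability $\eta$. Then $\Delta$ is the absolute difference between the means of $\prod_rf_r$ under $\mu_0^\Lambda$ and $\bar\mu_0^\Lambda$. Let $\E_i$ average over coordinate $i$, let $L_if=f-\E_if$, and let $\Inf_if=\|L_if\|_2^2$. The orthogonal decomposition by degree gives $\sum_i\Inf_if_r\le\max_d d(1-\eta)^{2d}\le1/\eta$. For a small $\tau'>0$, call $A\in{\cal A}\cap{\cal A}'$ {\em decodable} if $\Inf_if_1$ and $\Inf_if_2$ are both at least $\tau'$ for some $i$.

{\em Case 2: $A\in{\cal A}\cap{\cal A}'$ is not decodable.} Replace $\mu_0$ by $\bar\mu_0$ one coordinate at a time. At coordinate $i$, expand $\prod_r(\E_if_r+L_if_r)$. A term with a factor $\E_if_r$ keeps its mean, because the three-coordinate marginals agree. For the remaining term we use \eqref{eq.hyper}, the Cauchy--Schwarz inequality, and $|L_if_r|\le1$. Before and after the replacement,
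\[
\E\prod_r|L_if_r|\le\prod_r\|L_if_r\|_{2s}\le\prod_r(\Inf_if_r)^{1/(2s)}
\le(\tau')^{1/(2s)-1/4}\prod_r(\Inf_if_r)^{1/4}.
\]
Sum over $i$ by H\"older's inequality. These quadruples contribute at most $2(\tau')^{1/(2s)-1/4}/(\eta\tau)$.

{\em Case 3: $A$ is decodable.} Here we use $\Delta\le1$, and bound the expected measure of such quadruples by a game. Steps 1 and 2 are sampled. One player sees $(u_1,u_3,\pi_3\pi_1^{-1})$ and the other sees $(u_2,u_4,\pi_4\pi_2^{-1})$. They answer $\ell,\ell'\in\Lambda$, and win if $\pi_1^{-1}\ell=\pi_2^{-1}\ell'$.

They win with probability at most $(15/16)^h+\delta$, even with shared randomness. Indeed, condition on all the choices between left and right. Except with probability $(15/16)^h$, there is a position at which $u_1,u_3$ take the left endpoint and $u_2,u_4$ take the right one. Condition on the edges at all other positions. The two relative bijections are the identity at this position, so each player learns just one endpoint of a random edge. To win, they must satisfy that edge.

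On the other hand, the first player can determine $\cal A$ and the second can determine ${\cal A}'$. Let them share a Poisson process of quadruples with intensity $\tau\nu$. The first player takes a sampled member of $\cal A$, if there is one, and answers a random element of $\{\pi_1(i):\Inf_if_1\ge\tau'\}$, if this list is nonempty. The list depends only on $A_1$ and $u_1$, and it has at most $1/(\eta\tau')$ elements. The second player does the same with ${\cal A}'$, $\pi_2$ and $f_2$. With probability at least $e^{-2}\tau\,\nu\{\text{decodable}\}$, the process has exactly one point in ${\cal A}\cup{\cal A}'$ and that point is decodable. The players then win with probability at least $(\eta\tau')^2$. Hence
\[
\E\,\nu\{\text{decodable}\}\le\frac{e^2\bigl((15/16)^h+\delta\bigr)}{\tau(\eta\tau')^2}.
\]
Choose first $\tau$, then $\tau'$, and then $h$ and $\delta$, so that each case contributes at most $\gamma/3$.
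\end{IEEEproof}

The determinants in Lemma~\ref{lem.bal} can be far smaller than the vectors that form them. To get a bound in terms of the determinants alone, we average over all linear coordinate systems of the plane.

\begin{lemma}\label{lem.det}
The following holds when $h$ is large enough and $\delta$ is small enough, in terms of $\beta$ only, and $\varphi$ is unsatisfiable. Let $\chi$ be a finitely supported measure on maps $z:X\to\mathbb{R}^2$. Write $[pq]=\det(z(p),z(q))$ and $V=\max_{p,q}\int[pq]^2\,d\chi$. Then
\[
\Bigl|\int(\E_D-\E_{\bar D})\,[p_1p_3][p_2p_4]\;d\chi\Bigr|\le\beta V,
\]
and likewise with the indices $3$ and $4$ interchanged.
\end{lemma}
\begin{IEEEproof}
Assume $V>0$. On real $2\times2$ matrices take the measure $d\omega(F)=|\det F|^{-4}dF$. The map $F\mapsto FZ$ has Jacobian $(\det Z)^2$. So for integrable $f$ supported on invertible matrices,
\begin{equation}\label{eq.haar}
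\int f(FZ)\,d\omega(F)=(\det Z)^2\int f\,d\omega ,
\end{equation}
also if $Z$ is singular. A {\em box} is a bounded product of four intervals whose closure consists of invertible matrices. Fix a small box $E$ around the identity, and let $c=\int_E\det F\,d\omega(F)>0$. Let $Z$ have columns $z(p_1),z(p_3)$, and let $Z'$ have columns $z(p_2),z(p_4)$. If $FZ\in E$, then $\det(FZ')=\det(FZ)\det Z'/\det Z$. Hence \eqref{eq.haar} gives
\begin{equation}\label{eq.frame}
c\,[p_1p_3][p_2p_4]=\int\one_E(FZ)\det(FZ')\,d\omega(F).
\end{equation}

For every $\gamma_1>0$ there is a finite combination $f=\sum_ic_i\one_{E_i}$ of indicators of boxes such that
\[
|\det H-f(H)|\le\gamma_1\bigl(1+\|H\|^2+(\det H)^2\bigr)\quad\text{for all matrices }H.
\]
Indeed, the value $0$ is good enough outside the compact set on which $\gamma_1\le|\det H|\le1/\gamma_1$ and $\|H\|\le1/\gamma_1$. On that set we approximate the determinant on a fine grid.

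Replace $\det(FZ')$ by $f(FZ')$ in \eqref{eq.frame}. When $FZ\in E$ we have $FZ'=(FZ)Z^{-1}Z'$, and by Cramer's rule the entries of $Z^{-1}Z'$ have the form $\pm[p_rp_{r'}]/\det Z$. So the integrand changes by $O(\gamma_1)(\det Z)^{-2}\sum_{r<r'}[p_rp_{r'}]^2$, on a set of measure $(\det Z)^2\omega(E)$. After integration over $\chi$ and over $D$ or $\bar D$, the error is $O(\gamma_1V)$ with an absolute constant. Fix $\gamma_1$ so that the two errors together are at most $c\beta V/2$.

For each $i$, the product $\one_E(FZ)\one_{E_i}(FZ')$ is the indicator of a set $A_1\times\dots\times A_4$. Here $A_r$ consists of the $p$ for which $Fz(p)$ lies in the appropriate rectangle. Give these quadruples the measure induced by $\chi\times\omega$, and discard those with an empty member. By \eqref{eq.haar}, the event $\{p\in A_1,q\in A_3\}$ has measure at most $\omega(E)V$, and $\{p\in A_2,q\in A_4\}$ has measure at most $\omega(E_i)V$. After rescaling, Lemma~\ref{lem.rect} bounds the contribution of $f$ by
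\[
\gamma V\sum_i|c_i|\max(\omega(E),\omega(E_i)).
\]
The sum depends only on $\beta$, so for small $\gamma$ this is at most $c\beta V/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem.main} for $k=2$]
Take $h$ and $\delta$ as in Lemma~\ref{lem.det}, with $h\delta\le\beta/4$. Use $D$ and the templates $R_{p,q}$. They can be computed in polynomial time, since $h$, $\Sigma$ and $\Omega$ are fixed.

For (a), take a labeling that satisfies a $1-\delta$ fraction of the edges. It gives every $u\in U^h$ a label $\ell(u)\in\Lambda$. In the tree of Lemma~\ref{lem.gadget}, replace each leaf $a\in\Omega$ by a subtree on $\{(u,x):x_{\ell(u)}=a\}$. If the $h$ sampled edges are satisfied, the leaves of $\Omega$ that receive $p_1,\dots,p_4$ have law $\mu$. So $p_1p_2|p_3p_4$ is embedded with probability at least $2/3-\beta/2-4\eta-h\delta\ge2/3-\beta$.

For (b), let $\chi$ be the expectation over $T$ of the sum of unit masses at the maps $\bar z_v$. Since $g_T(\bar D)=0$, Lemmas~\ref{lem.bal} and~\ref{lem.det} give $\E\,g_T(D)\le2\beta V+O(B^{-2})$. For the pair $p,q$ that attains $V$, \eqref{eq.pen} gives $\E\,g_T(R_{p,q})=-2V+O(B^{-2})$. Hence $\E\,g_T(D+\beta R_{p,q})\le O(B^{-2})$.
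\end{IEEEproof}

\section{Monte Carlo Algorithms}
We now show that the two exponents and the threshold in Theorem~\ref{theo.hard} are optimal. Let $w(\tau)$ be the largest cost in the quartet of $\tau$ minus $C(\tau)$, divided by $M-m$. Then $S(T)=\sum_{\tau\in Q_T}w(\tau)$ and $\sum_\tau w(\tau)=3S_0\le2$. The smallest weight in each quartet is $0$, and the largest weights sum to $1$.

\subsection{The Information in Triples}
Put $t(ab|c)=\sum_dw(ab|cd)$. The {\em imbalance} $\Gamma$ is the sum, over all three-element sets, of the difference between the largest and the smallest of $t(ab|c)$, $t(ac|b)$, $t(bc|a)$.

\begin{lemma}\label{lem.imb}
$\Gamma\ge3(S^*-2S_0)$.
\end{lemma}
\begin{IEEEproof}
Root an optimal tree on an edge. Let $\phi(ab|c)=2$ if it satisfies the triplet $ab|c$, and $\phi(ab|c)=-1$ otherwise. Then $\sum t\phi\le2\Gamma$. In this sum the coefficient of $w(ab|cd)$ is
\[
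\phi(ab|c)+\phi(ab|d)+\phi(cd|a)+\phi(cd|b).
\]
If a quartet has rooted shape $(((a,b),c),d)$, the coefficient is $2$ for its embedded topology and $-1$ for the other two. For the shape $((a,b),(c,d))$ the values are $8$ and $-4$. Therefore $\sum t\phi\ge2S^*-4(3S_0-S^*)=6(S^*-2S_0)$.
\end{IEEEproof}

To exploit the triples without a loss on the pairs, we prescribe third moments and keep all correlations zero.

\begin{lemma}\label{lem.mom}
Given $\sigma\in[-1,1]^{n\times n\times n}$, one can sample $x,y,z\in[-1,1]^n$ in polynomial time with the following moments, up to errors $O(n^{-10})$. We have $\E\,x_ay_bz_c=\lambda\sigma_{abc}$ for one number $\lambda=\Omega(1/(n\log^4n))$. Every other product of one, two or three distinct coordinates has mean zero.
\end{lemma}
\begin{IEEEproof}
Let $A_1(a,a')=n^{-2}\sum_{b,c}\sigma_{abc}\sigma_{a'bc}$, and define $A_2,A_3$ likewise for the other two indices. These matrices are positive semidefinite, with diagonal entries at most $1$. Split their spectra into the ranges $[0,2)$, of {\em scale} $1$, and $[K,2K)$, of scale $K=2,4,\dots\le n$. Expand $\sigma$ by the spectral projections in all three indices. Group the terms by their smallest scale $K$ and by the first index at which it occurs. There are $\ell=O(\log n)$ groups.

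Consider a group in which this index is the first; the others are symmetric. Its sum is $\sigma'=(\Pi_1\otimes\Pi_2\otimes\Pi_3)\sigma$, where $\Pi_1$ projects on scale $K$ of $A_1$, and $\Pi_2,\Pi_3$ project on scales at least $K$ of $A_2,A_3$. Draw independent centered Gaussian vectors $y,z$ with covariances $K\Pi_2$ and $K\Pi_3$. Their coordinates have variance at most $1$, because $K\Pi_r\preceq A_r$ for $K\ge2$. Put
\[
x_a=\frac1{nK}\sum_{b,c}\sigma'_{abc}y_bz_c .
\]
Then $\E\,x_ay_bz_c=K\sigma'_{abc}/n$. The covariance of $x$ is at most $\Pi_1A_1\Pi_1$, which is at most $A_1$ and at most $2KI$. Changing the sign of $y$ or of $z$ shows that the first moments, the covariances between different vectors, and all other third moments vanish. So the covariance $A$ of $(x,y,z)$ satisfies $A\preceq2KI$ and has diagonal entries at most $1$.

Output $(x,y,z)$ with probability $1/(2K)$. Otherwise output a centered Gaussian vector with covariance $(2KI-A)/(2K-1)\preceq2I$. The mixture has covariance $I$, and its only nonzero third moments are $\sigma'_{abc}/(2n)$. Choosing the group uniformly at random gives $\sigma_{abc}/(2n\ell)$.

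In each part of the mixture, every coordinate is a Gaussian polynomial of degree at most two with second moment at most $2$. Such a polynomial has exponential tails \cite[Ch.~9]{OD}. Divide the output by $C_1\log n$ for a large constant $C_1$, and replace it by zero if it leaves the cube. The replacement changes the moments by $O(n^{-10})$, and so does computing with sufficient finite precision. This gives $\lambda=1/(2n\ell C_1^3\log^3n)$.
\end{IEEEproof}

\subsection{Algorithm}
Draw $O(n^3)$ trees by each of the following two procedures, and output the best.

{\bf Procedure 1:} Put each object independently in one of three equally likely classes. Build a uniformly random rooted binary tree on each nonempty class. Join the roots to a new node, and suppress nodes that have become superfluous.

{\bf Procedure 2:} For distinct $a,b,c$ let $\sigma_{abc}$ be the sign of $2t(ab|c)-t(ac|b)-t(bc|a)$, and let the other entries be zero. Sample $x,y,z$ by Lemma~\ref{lem.mom}. Place each object $a$ independently in $[0,1]$ with density
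\[
1+\tfrac13\bigl(x_a\cos2\pi s+y_a\cos2\pi s-z_a\cos4\pi s\bigr).
\]
Output the caterpillar whose leaves follow one another in the order of these positions.

\subsection{Performance}
\begin{theorem}\label{theo.alg}
There is an absolute constant $c_0>0$ such that on every instance, with probability at least $2/3$, the algorithm outputs a tree with
\[
S(T)\ge S_0+c_0\max\Bigl\{\frac1{n^2},\ \frac{S^*-2S_0}{n\log^4n}\Bigr\}.
\]
\end{theorem}
\begin{IEEEproof}
Gains are at most $1$. So a random tree with expected gain $\gamma>0$ has gain at least $\gamma/2$ with probability at least $\gamma/2$. It therefore suffices to bound expected gains.

{\em Procedure 1.} Let $f$ be the expected gain given the classes. It has mean zero, and it is a sum of one term per quartet, depending only on the classes of that quartet. If three of the four objects share a class, the three topologies are equally likely. Otherwise two objects in the same class are paired. Let the classes of $a,b$ range over $\{1,3\}$ and those of $c,d$ over $\{2,3\}$. Add the sixteen values of the term of this quartet, with a factor $-1$ for each object in class $3$. The coefficient of $w(ab|cd)$ is $1-4+2-\frac43+\frac13=-2$. That of each other topology is $2-\frac43+\frac13=1$.

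This alternating sum annihilates functions of at most three objects. Name the objects so that $ab|cd$ is the heaviest topology, so that the sum has absolute value at least $w(ab|cd)$. Then the orthogonal component of $f$ that depends on exactly $a,b,c,d$ has norm $\Omega(w(ab|cd))$. The heaviest weights sum to $1$, so $\|f\|_2=\Omega(n^{-2})$ by the Cauchy--Schwarz inequality. Since $f$ has degree at most four, $\|f\|_4=O(\|f\|_2)$ \cite[Ch.~10]{OD}. Hence $\E\max(f,0)=\|f\|_1/2=\Omega(\|f\|_2)$. By the Paley--Zygmund inequality, $f=\Omega(n^{-2})$ with constant probability.

{\em Procedure 2.} We may assume $S^*-2S_0\ge1/n$. Let $b(ab|c)$ indicate that $c$ lies between $a$ and $b$. The indicator that the caterpillar embeds $ab|cd$ is
\[
1-\tfrac12\bigl(b(ab|c)+b(ab|d)+b(cd|a)+b(cd|b)\bigr).
\]
Its score is therefore $3S_0-\frac12\sum t(ab|c)\,b(ab|c)$. The expected gain given $x,y,z$ is thus a polynomial of degree at most three without constant term. The variables in each monomial belong to distinct objects, and the absolute values of the coefficients sum to $O(1)$.

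In the mean of $b(ab|c)$, the coefficient of $x_ay_bz_c$ is
\[
\frac2{27}\int_0^1\Bigl(\frac{\sin2\pi s}{2\pi}\Bigr)^2\cos4\pi s\,ds=-2c_1,\qquad c_1>0 .
\]
In the means of $b(ac|b)$ and $b(bc|a)$ the coefficients are equal by symmetry. The three indicators sum to $1$, so both equal $c_1$. In the gain, the coefficient is consequently $\frac{c_1}2\bigl(2t(ab|c)-t(ac|b)-t(bc|a)\bigr)$. The absolute values of these coefficients sum to at least $c_1\Gamma/2$. By Lemmas~\ref{lem.imb} and~\ref{lem.mom}, the expected gain is at least
\[
\lambda c_1\Gamma/2-O(n^{-10})=\Omega\bigl((S^*-2S_0)/(n\log^4n)\bigr).
\]
\end{IEEEproof}

\begin{corollary}
(i) A tree whose gain is within a factor $O(n^2)$ of the optimal gain can be found in randomized polynomial time. For every $\epsilon>0$, it is NP-hard to find one within a factor $n^{2-\epsilon}$.

(ii) Fix $s\in(2/3,1)$. Under the promise $S^*\ge s$, a score of $1/3+\Omega(1/(n\log^4n))$ can be attained in randomized polynomial time. For every $\epsilon>0$, it is NP-hard to attain $1/3+n^{-1+\epsilon}$.
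\end{corollary}
\begin{IEEEproof}
(i) The optimal gain is at most $1$, and it is at least $1/6$ on the instances of Theorem~\ref{theo.hard}(ii). Apply that theorem with a smaller $\epsilon$, and Theorem~\ref{theo.alg}.

(ii) Put $\gamma=s-2/3$. Either $S_0\ge1/3+\gamma/4$ or $S^*-2S_0\ge\gamma/2$. In both cases Theorem~\ref{theo.alg} gives the stated score. The hardness follows from Theorem~\ref{theo.hard}(i).
\end{IEEEproof}

\section{Conclusion}
We have determined, up to factors $n^{o(1)}$, how far an efficient algorithm can be guaranteed to beat a random tree in the MQTC problem. If the optimum is promised to exceed twice the random score by a constant, then triples of objects carry information, and the gain is about $1/n$. If the promised ratio is below two, the good tree can be hidden from all triples, and the gain falls to about $1/n^2$. The endpoints $\kappa=2$ and $\kappa=3$ are not settled here. Our hard instances use general quartet costs, so the hardness results make no claim about costs derived from a distance matrix.

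\appendix[Removing the Weights]
\begin{lemma}\label{lem.unweighted}
Let $B$ be prime and $\|W\|\le2$. Define $w^+$ and $\omega$ for $I(W)$ as in the proof of Theorem~\ref{theo.hard}. One can compute in polynomial time a set $P$ of topologies, at most one per quartet, with the following property. If $\omega\ge1/4$ and $\varepsilon=|X|^4B^{-1}\log^6n$ is sufficiently small, then for every tree
\[
|P\cap Q_T|/|P|=1/3+g_T(W)/\omega+O(\varepsilon).
\]
\end{lemma}
\begin{IEEEproof}
Fix a linear order on $N$. Consider a quartet $a_1<\dots<a_4$, whose members have indices $i_1,\dots,i_4\in\Z_B$ in their clouds. The numbers $p(\tau)=B^4w^+(\tau)/100$ of its three topologies sum to at most $1$. They depend only on the four clouds and on the pairing of the positions. For each quadruple of clouds, fix three disjoint intervals in $\Z_B$ of lengths $\lfloor Bp(\tau)\rfloor$. Put $\tau$ in $P$ if $i_1i_3+i_2i_4$ lies in its interval.

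Fix the clouds and the pairing. By the Fourier expansion of an interval, $\one[\tau\in P]-p(\tau)$ is $O(1/B)$ plus a combination of the functions $\exp(2\pi\sqrt{-1}\,j(i_1i_3+i_2i_4)/B)$ with $j\ne0$. The absolute values of the coefficients sum to $O(\log B)$. Sum one of these functions against a product $\prod_rf_r(i_r)$ with $|f_r|\le1$. The sum factors into two bilinear sums, each at most $B^{3/2}$ by orthogonality of characters. So it is at most $B^3$.

We need to sum against the indicator that $a_1<\dots<a_4$ and $\tau\in Q_T$. By Lemma~\ref{lem.J}(ii), this is an average of products of three comparisons and two orientations. After the circle is cut, an orientation is a sum of three signs of comparisons. A comparison is a step function of the difference of two ranks. By Fourier expansion modulo $2n$, it is a combination of products $f(a)f'(a')$ with $|f|,|f'|\le1$ and coefficients of total absolute value $O(\log n)$. So the indicator is a combination of products $\prod_rf_r(i_r)$ with total $O(\log^5n)$. Summing over the clouds and pairings gives
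\[
|P\cap Q_T|=\frac{B^4}{100}\bigl(\omega/3+g_T(W)+O(\varepsilon)\bigr).
\]
Averaging over $T$ gives $|P|=\frac{B^4}{100}(\omega+O(\varepsilon))$. Dividing proves the lemma.
\end{IEEEproof}

\end{document}
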